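# A DOUBLY EXPONENTIAL LINE SEARCH THRESHOLD FOR THE FULL-MEMORY SPECTRAL SCALING SYMMETRIC RANK-ONE METHOD ON CONVEX QUADRATICS

Claude

*Autonomous unpublished manuscript*

*Abstract* Nakayama, Narushima and Yabe (2018) derived a spectral scaling symmetric rank-one formula and proved that its memoryless version converges globally under the Wolfe conditions. We ask how much of this survives when the matrix is kept and updated at every iteration, without skipping or restarting. The method still has the sufficient descent property, and it terminates on strictly convex quadratics under exact line searches. However, for each of their scaling rules and every large dimension $n$, we construct a strictly convex quadratic on which suitably chosen relative step size errors of at most $\exp(-C_2 2^n)$ make the iterates converge to a nonstationary point. Conversely, errors of at most $\exp(-C_1n^32^n)$ guarantee convergence on every such quadratic. The positive constants $C_1$ and $C_2$ depend only on the scaling rule. Thus, in the worst case, the step sizes need $2^n$ correct digits, up to a polynomial factor.

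**Keywords**: Nonlinear programming, quasi-Newton method, symmetric rank-one formula, inexact line search, counterexample

## 1. Introduction

This paper deals with the problem

$$\min\ f(x)=\tfrac12(x-x^*)^TA(x-x^*),\tag{1.1}$$

where $A$ is a symmetric positive definite matrix of order $n$. Write $g_k=\nabla f(x_k)$. A quasi-Newton method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k,\tag{1.2}$$

and updates the positive definite matrix $H_k$ by using $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

From the spectral scaling secant condition of Cheng and Li [2], Nakayama, Narushima and Yabe [8] obtained the spectral scaling symmetric rank-one (SS-SR1) formula

$$H_{k+1}=H_k+\frac{p_kp_k^T}{\gamma_kp_k^Ty_k},\qquad p_k=s_k-\gamma_kH_ky_k.\tag{1.3}$$

To describe the scaling parameter, put

$$\gamma_k=\Gamma_k\frac{s_k^Ty_k}{y_k^TH_ky_k},\qquad t_k=\frac{(s_k^TH_k^{-1}s_k)(y_k^TH_ky_k)}{(s_k^Ty_k)^2}-1\ge0.\tag{1.4}$$

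In this notation, the two rules of [8] are

$$\{\Gamma_k\}\ \text{is a prescribed sequence in}\ [\Gamma_{\min},\Gamma_{\max}]\subset(0,1),\tag{1.5}$$

$$\Gamma_k=\Big(1+\sqrt{t_k/(1+t_k)}\Big)^{-1}.\tag{1.6}$$

Formula (1.3) generates the same search directions as the sized SR1 formula, and (1.6) corresponds to the smaller of its two optimally conditioned parameters [11]. In [8], the matrix $H_k$ on the right-hand sides is replaced by $I$. The resulting memoryless method converges globally for uniformly convex functions, whatever the dimension and the Wolfe constants are.

It is natural to try to extend this theorem to (1.3) itself. The correction in (1.3) is positive semidefinite, so $H_0=I$ gives the sufficient descent condition $g_k^Td_k\le-\|g_k\|^2$ for all $k$. With exact line searches, the method also solves (1.1) in at most $n$ iterations.

Several related methods have been analyzed under Wolfe line searches. Byrd, Nocedal and Yuan [1] proved global convergence on convex functions for the restricted Broyden class without the DFP method. Nocedal and Yuan [9] did the same for a self-scaling BFGS method. The counterexamples to the BFGS method by Dai [3] and Diao [4] are nonconvex. Recently, Liu et al. [7] showed that the DFP method can fail under arbitrary strong Wolfe constants on a uniformly convex function that is not quadratic. Sensitivity to small step size errors was already a motivation for the self-scaling methods of Oren and Luenberger [10]. We are not aware of earlier bounds on the accuracy that (1.3) requires.

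Let $\alpha_k^*$ be the exact step size, and define the relative error $\varepsilon_k$ by

$$\alpha_k=(1-\varepsilon_k)\alpha_k^*.\tag{1.7}$$

Let $\varepsilon^*(n)$ be the supremum of the numbers $\varepsilon\in[0,1)$ such that every run of (1.2)–(1.4) with $|\varepsilon_k|\le\varepsilon$, on every problem (1.1) in $n$ variables, reaches or converges to $x^*$. For each of the rules (1.5) and (1.6) and all large $n$, we prove

$$\exp(-C_1n^32^n)\le\varepsilon^*(n)\le\exp(-C_22^n).\tag{1.8}$$

In particular, $\log_2\log(1/\varepsilon^*(n))=n+O(\log n)$. No fixed line search tolerance therefore extends the theorem of [8] to the full-memory method, even for quadratics. Throughout the paper, no skipping or restart test is applied.

Section 2 gives the basic properties of the method. Section 3 proves the left inequality of (1.8), and Section 4 constructs the example that proves the right one.

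## 2. The SS-SR1 Method with Memory

We treat (1.5) and (1.6) together through the following assumptions.

**Assumption 2.1.** *There is $\rho\in(0,1/2]$ such that, for all $k$,*

$$\rho\le\Gamma_k\le1-\rho\sqrt{t_k/(1+t_k)}.\tag{2.1}$$

**Assumption 2.2.** *We have $\Gamma_k=\Phi_k(t_k)$, where the $\Phi_k$ are continuous functions fixed in advance that satisfy* (2.1) *for every value of $t_k\ge0$.*

Rule (1.5) satisfies both assumptions with $\rho=\min\{\Gamma_{\min},1-\Gamma_{\max}\}$, and rule (1.6) does so with $\rho=1/2$. If $\Gamma_k=1$, then $t_k=0$ and $p_k=0$, and we interpret the correction in (1.3) as zero.

The method is invariant under the substitution $x\to A^{1/2}(x-x^*)$, $H\to A^{1/2}HA^{1/2}$. We therefore work with

$$f(x)=\tfrac12\|x\|^2$$

and an arbitrary positive definite $H_0$. Conversely, such a run is equivalent to a run on (1.1) with $A=H_0$ and initial matrix $I$.

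Let $\|z\|_H^2=z^THz$. For $x_k\ne0$, define

$$B_k=H_k^{-1},\qquad u_k=\frac{H_kx_k}{\|H_kx_k\|},\qquad c_k=u_k^TB_ku_k,\qquad N_k=x_k^TH_kx_k.$$

Then

$$B_ku_k=\sqrt{c_k/N_k}\,x_k,\qquad u_k^TH_ku_k=\frac{1+t_k}{c_k}=\frac{\Gamma_k}{\gamma_k}.\tag{2.2}$$

By the self-duality of the SR1 formula, an iteration takes the form

$$x_{k+1}=x_k-(1-\varepsilon_k)\sqrt{c_kN_k}\,u_k,\qquad B_{k+1}=B_k-\frac{w_kw_k^T}{c_k-\gamma_k},\tag{2.3}$$

where $w_k=(B_k-\gamma_kI)u_k$. In particular, $B_{k+1}u_k=\gamma_ku_k$, and $B_{k+1}$ does not depend on $\varepsilon_k$.

The next lemma is proved in the Appendix.

**Lemma 2.1.** *Let Assumption* 2.1 *hold, and put $D_k=\det H_{k+1}/\det H_k$. Then:*

(a) *$H_k\preceq H_{k+1}\preceq D_kH_k$ and $1+t_k\le c_k/\gamma_k\le D_k\le2(1+t_k)/\rho^2$.*

(b) *$\|H_{k+1}\|\le3\rho^{-2}\|H_k\|$.*

(c) *$N_{k+1}\le9D_k^2N_k$ if $|\varepsilon_k|<1$.*

(d) *$\sqrt{c_k}\,\|w_k\|_{H_k}\le(2/\rho)(c_k-\gamma_k)$.*

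Part (a) also applies to a memoryless update on (1.1), for which $1+t_k$ is at most the condition number of $A$. The memoryless matrices thus have bounded condition numbers, and Zoutendijk's theorem gives convergence under any Wolfe line search without a restart test. The failure in Section 4 is therefore caused by keeping the matrix.

From now on, $C$ denotes positive constants that depend only on $\rho$, and $a\asymp b$ means $b/C\le a\le Cb$.

## 3. Global Convergence under Accurate Line Searches

This section uses only Assumption 2.1, so $\Gamma_k$ may be chosen adaptively. Assume $|\varepsilon_k|<1$, and put $E_k=9D_k^3N_k/N_{k+1}$ whenever $x_{k+1}\ne0$. By Lemma 2.1,

$$E_k\ge D_k\ge1,\qquad E_k\ge N_k/N_{k+1}.\tag{3.1}$$

We first estimate how a line search error propagates.

**Lemma 3.1.** *Let Assumption* 2.1 *hold. If $i<j$ and $x_j\ne0$, then*

$$|u_i^Tu_j|\le|\varepsilon_i|E_i\sqrt{\frac{c_j}{\gamma_i}}\ \prod_{i<k<j}\frac{4E_k}{\rho}\Big(1+\frac{c_k}{\gamma_i}\Big).\tag{3.2}$$

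*Proof.* For $i<k\le j$, set $z_k=(B_k-\gamma_iI)u_i$, $R_k=c_k/\gamma_i$ and

$$\Delta_k=\frac{|u_i^Tx_k|}{\sqrt{\gamma_iN_k}}+\frac{\|z_k\|_{H_k}}{\sqrt{\gamma_i}}.$$

Since $z_{i+1}=0$ and $u_i^Tx_{i+1}=\varepsilon_i\sqrt{c_iN_i}$, we have $\Delta_{i+1}\le|\varepsilon_i|E_i$. The identity $\gamma_iu_k^Tu_i=u_k^TB_ku_i-u_k^Tz_k$, together with (2.2) and the Cauchy–Schwarz inequality, gives

$$|u_i^Tu_k|\le\sqrt{R_k}\,\Delta_k.\tag{3.3}$$

From (2.2), (2.3), (3.3) and $\gamma_k\le c_k$, we obtain

$$|u_i^Tx_{k+1}|\le\sqrt{\gamma_iN_k}\,(1+2R_k)\Delta_k,\qquad |w_k^Tu_i|\le\sqrt{c_k\gamma_i}\,(1+R_k)\Delta_k.$$

The second inequality and Lemma 2.1(a), (d) imply

$$\|z_{k+1}\|_{H_{k+1}}\le\sqrt{D_k\gamma_i}\,\Big(1+\frac2\rho(1+R_k)\Big)\Delta_k.$$

By (3.1), it follows that $\Delta_{k+1}\le(4/\rho)E_k(1+R_k)\Delta_k$ for $i<k<j$. Iterating and using (3.3) proves (3.2). □

With exact line searches, (3.2) makes the $u_k$ mutually orthogonal, which is the usual finite termination property. For inexact line searches, we look for $n+1$ almost orthogonal directions among $2^n$ consecutive ones.

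**Theorem 3.1.** *Let Assumption* 2.1 *hold. There is $C_1>0$, depending only on $\rho$, with the following property. If the method* (1.2)–(1.4) *is applied to* (1.1) *with*

$$|\varepsilon_k|\le\varepsilon:=\exp(-C_1n^32^n)\quad\text{for all }k,$$

*then either it reaches $x^*$ or $f(x_k)=O(2^{-k})$.*

*Proof.* Assume that the run is infinite. Since $N_k\ge x_k^TH_0x_k$, it suffices to show that $N_k<2^{-k}$ for all large $k$. Suppose that $N_K\ge2^{-K}$ for infinitely many $K$. For these $K$, Lemma 2.1(b) gives

$$\prod_{k<K}E_k=9^K\Big(\frac{\det H_K}{\det H_0}\Big)^3\frac{N_0}{N_K}=O(e^{CnK}).$$

As $E_k\ge1$, there is a set $J$ of $2^n$ consecutive indices such that

$$E:=\prod_{k\in J}E_k\le\exp(2Cn2^n).\tag{3.4}$$

Call two unit vectors *almost orthogonal* if their inner product is at most $1/(2n)$ in absolute value. A pairwise almost orthogonal family has at most $n$ members, because the Gram matrix of $n+1$ members would be strictly diagonally dominant.

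For $i,j\in J$, Lemma 2.1(a) gives $B_i\preceq EB_j$. Hence

$$(u_i^Tu_j)^2\le(u_i^TH_iu_i)(u_j^TB_iu_j)\le E^2c_j/c_i.$$

Thus $u_i$ and $u_j$ are almost orthogonal whenever $c_i$ and $c_j$ differ by a factor larger than $Z=(2nE)^2$.

Sort the numbers $c_k$, $k\in J$, in increasing order, and cut the list wherever the ratio of two neighbors exceeds $Z$. This divides $J$ into groups $J_1,\dots,J_m$, listed in increasing order of $c_k$. Directions from different groups are almost orthogonal.

Within a group, all ratios $c_k/c_i$ are at most $Z^{2n}$. Otherwise, starting from its smallest value, we could select $n+1$ values with successive ratios in $(Z,Z^2]$, and their directions would be pairwise almost orthogonal.

Let $m_r$ be the largest number of members of $J_r$ in an interval of indices contained in $J_1\cup\dots\cup J_r$. Select $\min\{m_r,n+1\}$ successive members of $J_r$ in such an interval, and let $i<j$ be two of them. For $i<k\le j$, we have $c_k/\gamma_i\le Ec_k/c_i$. This is at most $1$ if $k\notin J_r$, and at most $Z^{2n+1}$ if $k\in J_r$. The latter case occurs at most $n$ times. By (3.2) and (3.4),

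$$|u_i^Tu_j|\le\varepsilon E(8/\rho)^{2^n}Z^{n(2n+1)}\le\frac1{2n}$$

if $C_1$ is large enough. The directions selected from all the groups are therefore pairwise almost orthogonal, so $\sum_rm_r\le n$.

Finally, let $\ell_r$ be the largest number of indices in an interval contained in $J_1\cup\dots\cup J_r$, and let $\ell_0=0$. The members of $J_r$ split such an interval into at most $m_r+1$ pieces, so $\ell_r+1\le(m_r+1)(\ell_{r-1}+1)$. Consequently,

$$2^n+1=\ell_m+1\le\prod_r(m_r+1)\le2^{\sum_rm_r}\le2^n,$$

which is a contradiction. □

## 4. Nonconvergence under Doubly Exponentially Small Errors

We now show that the factor $2^n$ above cannot be removed. A step along an eigenvector of $H_k$ with a small eigenvalue magnifies the components belonging to much larger eigenvalues. After such a step, an arbitrarily small earlier error can make the method search an old direction again. This resembles the reappearance of converged directions in the Lanczos process [12].

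With about $n$ widely separated scales, the searches can follow the pattern of the Tower of Hanoi for about $2^n$ iterations. During this time $H_k$ grows by a doubly exponential factor. That growth separates two further eigenvalues so widely that each magnifies the error left in the other, and the pattern repeats. The component along the last direction is never removed.

We construct the run backward in time, because only upper bounds on the errors are then needed. Assumption 2.2 holds throughout this section.

### 4.1. Backward steps

A *state* is a pair $(x,B)$ with $B$ positive definite. Let $\beta_1\le\dots\le\beta_n$ be the eigenvalues of $B$, with orthonormal eigenvectors $e_i$. Define

$$q_i=(e_i^Tx)^2/\beta_i,\qquad N=\sum_iq_i=x^TB^{-1}x,$$

and, for $z>0$,

$$G(z)=x^T(B+zI)^{-1}x=\sum_i\frac{q_i\beta_i}{\beta_i+z},\qquad S(z)=-z\frac{dG}{dz}=\sum_i\frac{q_i\beta_iz}{(\beta_i+z)^2}.$$

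Then $S\le G\le N$, and

$$q_i\le4S(\beta_i),\qquad\sum_{l\ge i}q_l\le2G(\beta_i).\tag{4.1}$$

Choose an index $j$ with $N':=N-q_j>0$ and a number $t>0$. Put $\Gamma=\Phi_k(t)$, $\gamma=\beta_j$, $v=x-(e_j^Tx)e_j$, and

$$c=\frac{\gamma(1+t)}{\Gamma},\qquad\psi=\frac{t(1+t-\Gamma)}{(1+t)(1-\Gamma)},\qquad\tilde N=\frac{N'}{\psi}.$$

By direct calculation and (2.1),

$$\frac{c\psi}{c-\gamma}=\frac{t}{1-\Gamma}\le\frac{\sqrt{t(1+t)}}{\rho},\qquad t\le\psi\le\frac{2t}{\rho}.\tag{4.2}$$

The *backward step at index $j$ with parameter $t$* produces the state

$$\tilde x=\sqrt{c\tilde N}\,e_j+v,\qquad\tilde B=B+\frac{ww^T}{c-\gamma},\qquad w=(c-\gamma)e_j+\sqrt{c/\tilde N}\,v.\tag{4.3}$$

A tilde marks quantities of this output state.

**Lemma 4.1.** *The backward step has the following properties.*

(a) *We have $\tilde x^T\tilde B^{-1}\tilde x=\tilde N$. Iteration* (2.3) *maps $(\tilde x,\tilde B)$ to $(x,B)$, with $t_k=t$ and an error satisfying $\varepsilon_k^2\le(2/\rho)q_j/N'$.*

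(b) *For $z>0$,*

$$\tilde G(z)\le G(z)+\frac{c\tilde N}{z},\qquad\tilde S(z)\le S(z)+\frac{c\tilde N}{z},\qquad\tilde S(z)\le\frac{\tilde Nz}{c}.$$

(c) *We have $\beta_i\le\tilde\beta_i\le\beta_{i+1}$, where $\beta_{n+1}=\infty$. For $\beta\in(\beta_i,\beta_{i+1})$, the number $\beta-\tilde\beta_i$ has the sign of*

$$F(\beta)=\frac{c-\beta}{\gamma-\beta}+\sum_{l\ne j}\frac{h_l\beta_l}{\beta_l-\beta},\qquad h_l=\frac{t}{1-\Gamma}\,\frac{q_l}{N'}.$$

*Proof.* (a) We have $\tilde Be_j=\gamma e_j+w=\sqrt{c/\tilde N}\,\tilde x$. Thus the output state has $u_k=e_j$, $c_k=c$ and $N_k=\tilde N$. By (4.2),

$$c-\gamma+w^TB^{-1}w=(c-\gamma)\Big(\frac c\gamma+\frac t{1-\Gamma}\Big)=\frac{(c-\gamma)^2}{\gamma(1-\Gamma)}.$$

The Sherman–Morrison formula now gives $e_j^T\tilde B^{-1}e_j=\Gamma/\gamma$. Hence $t_k=t$, $\Gamma_k=\Gamma$, $\gamma_k=\gamma$ and $w_k=w$, so (2.3) returns $B$. It returns $x$ when $\varepsilon_k=e_j^Tx/\sqrt{c\tilde N}$. For this value,

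$$\varepsilon_k^2=\frac{\Gamma\psi}{1+t}\,\frac{q_j}{N'}\le\frac2\rho\,\frac{q_j}{N'}.$$

(b) Put $\kappa=\gamma/((c-\gamma)\tilde N)>0$ and $\hat B=B-\gamma e_je_j^T+\kappa vv^T$. Then $\hat B\succeq0$, $\hat Be_j=0$ and $\tilde B=\hat B+\tilde x\tilde x^T/\tilde N$. Let $G_v,S_v$ and $\hat G,\hat S$ be the functions belonging to $(v,B)$ and $(\tilde x,\hat B)$. Two applications of the Sherman–Morrison formula give

$$\hat G=\frac{c\tilde N}{z}+\frac{G_v}{1+\kappa G_v},\qquad\frac1{\tilde G}=\frac1{\tilde N}+\frac1{\hat G}.$$

This is a variant of the continued fraction associated with conjugate gradients [6]. Since $G_v\le G$, the first inequality follows. Differentiation gives $\hat S\le c\tilde N/z+S_v$ and $\tilde S=(\tilde G/\hat G)^2\hat S$. Since $S_v\le S$, the second inequality follows. Finally, $\hat S\le\hat G$ gives $\tilde S\le\tilde N^2/\hat G\le\tilde Nz/c$.

(c) The eigenvalues interlace under a positive semidefinite rank-one modification [5]. By (4.2),

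$$\frac{\det(\tilde B-\beta I)}{\det(B-\beta I)}=1+\frac{w^T(B-\beta I)^{-1}w}{c-\gamma}=F(\beta).$$

For $\beta\in(\beta_i,\beta_{i+1})$, every factor $(\tilde\beta_l-\beta)/(\beta_l-\beta)$ with $l\ne i$ is positive. The factor with $l=i$ has the sign of $\beta-\tilde\beta_i$. □

### 4.2. The order of the steps

Let $M$ be a large integer depending only on $\rho$, and let $n\ge M+3$. Define words by

$$W_M=(2,3,\dots,M),\qquad W_j=(W_{j-1},\,j,\,W_{j-1})\quad(M<j\le n-3).$$

We repeat the word $(W_{n-3},\,n-2)$ periodically. Its length is

$$T=M2^{n-3-M}.$$

Call a letter *minor* if it is at most $M$, and *major* otherwise. The periodic sequence has three properties:

- Exactly every $M$th letter is major.
- Successive occurrences of a letter are between $M$ and $T$ positions apart.
- Before an occurrence of $j<n-2$, the last letter that is at least $j$ is major and strictly larger than $j$.

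Let $\Omega$ be large, depending on $\rho$ and $n$. We write $o(1)$ for a quantity bounded in absolute value by $\Omega^{-1}$ times a number depending only on $\rho$ and $n$. Put

$$\theta_i=\Omega^{i-1}\ \ (i\le n-2),\qquad\theta_{n-1}=\theta_{n-2},\qquad r_i=\frac{\beta_i}{\theta_i\beta_1}\ \ (i\le n-1).$$

Each letter $j$ specifies a *round* of two backward steps. At the start of the round, set $V=1/r_j$ and $\nu=\beta_1^{-1/T}$. Set $\omega=M$ if $j$ is minor, and $\omega=1$ if $j$ is major. The round consists of:

1. a step at index $1$ with $t=N'/(V\omega\nu)$;
2. a step at index $j$ with $t=V$.

The second step raises $\beta_j$ to about $\theta_j\beta_1$. When $j=n-2$, the raised eigenvalue overtakes $\beta_{n-1}$. Accordingly, we put $j^*=j$ for $j<n-2$, and $j^*=n-1$ for $j=n-2$.

For $2\le i\le n-3$, let $\tau_i$ be the number of rounds completed since the last round with letter $i$. Let $\tau_{n-1}$ be the corresponding number for the letter $n-2$, and put $\tau_{n-2}=\tau_{n-1}+T$. Initially these numbers are defined by extending the sequence periodically into the past.

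For a constant $\lambda\in(1,2)$ and a number $0<\xi\le\Omega^{-n}$, the construction starts from the state

$$\beta_1=\xi,\qquad r_i=\lambda^{-\tau_i}\ \ (2\le i\le n-1),\qquad\beta_n=1,\qquad x=\sqrt{\beta_{n-1}\xi^{-1/T}}\,e_{n-1}+e_n.\tag{4.4}$$

**Lemma 4.2.** *One can choose $\lambda$ and $M$ depending only on $\rho$, and then $\Omega$, so that the following holds. As long as rounds start with $\beta_1\le\Omega^{-n}$, they are well defined, and a round with letter $j$ has these properties.*

(i) *It multiplies $\beta_1$ by a factor in $[\lambda,9\rho^{-4}]$.*

(ii) *At its end, $1/(CM)\le r_{j^*}\le C$.*

(iii) *For $2\le i\le n-1$ with $i\notin\{j,j^*\}$, it multiplies $\beta_i$ by a factor in $[1,1+C/M]$ if $j$ is minor, and in $[1,CM]$ if $j$ is major. If $j=n-2$, the new $\beta_{n-2}$ is within a factor $2$ of the old $\beta_{n-1}$.*

(iv) *Its first step has $c\asymp\beta_1$ and $\tilde N\asymp V\omega\nu$. Its second step has $c\asymp\theta_j\beta_1$, $\tilde N\asymp\omega\nu$ and $\tilde\beta_{j^*}\le2c$.*

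(v) *Both steps have errors of absolute value at most $\lambda^{-T/8}$.*

*Proof.* We use induction on the rounds. The constants are fixed in this order: those in (iv), then $\lambda$ and those in (ii)–(iii), then $M$, and finally $\Omega$.

The upper bound in (i) follows from Lemma 2.1(b). It shows that $\nu$ changes by at most a factor $C$ during $T$ rounds.

The eigenvalues in (4.4) are those left by fictitious earlier rounds that multiply $\beta_1$ by $\lambda$, set $r_{j^*}=1$, and otherwise only relabel eigenvalues. Such rounds satisfy (i)–(iii). We also regard (4.4) as the output of a step at index $n-2$ with $c=\beta_{n-1}$. Indeed, it satisfies $N\asymp\nu$ and $S(z)\le Nz/c$.

*Location of the eigenvalues.* Over $\tau$ consecutive rounds, the product of the upper factors in (iii) is at most

$$(1+C/M)^\tau(CM)^{1+\tau/M}\le CM\lambda^{\tau/4},\tag{4.5}$$

provided that $M$ is large. We compare this with (i) and use (ii) and $\tau_i<2T$. At the start of the present round, we obtain

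$$M^{-3T}\le r_i\le M^2\lambda^{-3\tau_i/4}\qquad(2\le i\le n-1).\tag{4.6}$$

Since $\tau_j,\tau_{j^*}\ge M-1$ and $\beta_n\ge1$, it follows that

$$M^6\le V\le M^{3T},\qquad r_{j^*}\le M^{-6},\qquad\beta_i/\beta_{i+1}=o(1)\quad(i<n,\ i\ne n-2).\tag{4.7}$$

Let $\bar\beta$ be the value of $\beta_{n-1}$ just after the last round with letter $n-2$. At that time, (ii) and (4.6) gave $\beta_{n-2}\le CM^3\lambda^{-3T/4}\bar\beta$. By (4.5) and $T\ge M$, we now have

$$\beta_{n-2}\le\lambda^{-T/4}\bar\beta\le M^{-2}\beta_{n-1}.\tag{4.8}$$

*Bounds on the weights.* Suppose that the next step is at index $i\in\{1,j\}$. Its *reference step* is the last earlier step at an index larger than $i$, or at index $n-2$ when $i=n-2$. Let $c^\circ$ and $N^\circ$ be the values of $c$ and $\tilde N$ in the reference step.

At most $2T$ steps have followed the reference step, all at indices smaller than $i$. By (iv) and (4.6), each of them satisfies $c\tilde N/\beta_i=o(1)\nu$. Lemma 4.1(b) and (4.1) therefore give

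$$q_i\le4N^\circ\frac{\beta_i}{c^\circ}+o(1)\nu,\qquad\sum_{l\ge i}q_l\le2N^\circ+o(1)\nu.\tag{4.9}$$

Here $N^\circ\le CM\nu$. For $i=j$, the reference step belongs to a major letter, so $N^\circ\le C\nu$. Moreover, $\beta_i/c^\circ=o(1)$ if $i<n-2$. We use (4.9) with $i=j$ only after treating the first step of the present round.

*The first step.* The input satisfies $\nu/C\le N\le CM\nu$, and (4.9) gives $q_1=o(1)\nu$. Hence $N'\ge N/2$, and the squared error is $o(1)$. Also $t\le CM/V\le CM^{-5}$. Thus $c\asymp\beta_1$, and (4.2) gives $\tilde N\asymp V\omega\nu$.

For $2\le i\le n-1$, we have

$$F\big((1+1/M)\beta_i\big)\ge\frac12-\frac{Mt}{1-\Gamma}\ge\frac12-CM^{-3/2}>0.$$

By Lemma 4.1(c), this step multiplies $\beta_i$ by at most $1+1/M$.

*The second step.* From here on, $\beta_i$ and $q_i$ refer to the input of the second step. Apply Lemma 4.1(b) to the first step with $z=\beta_2$. By (4.1),

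$$\sum_{l\ge2}q_l\le CM\nu.$$

Since $N\asymp V\omega\nu$ and $V\ge M^6$, we have $N'\ge q_1\ge N/2$. Hence $\tilde N\asymp\omega\nu$. Also $c\asymp V\beta_j\asymp\theta_j\beta_1$.

If $j<n-2$, the squared error is $o(1)$ by (4.9). If $j=n-2$, then $c^\circ\ge\bar\beta/2$, and (4.8)–(4.9) bound the squared error by $C\lambda^{-T/4}/V+o(1)$. This proves (v) for large $\Omega$.

Because $t=V\ge1$, we have $1-\Gamma\ge\rho/2$. The coefficients of $F$ thus satisfy

$$V/2\le h_1\le CV,\qquad\sum_{l\ge2,\ l\ne j}h_l\le CM,\qquad\sum_{l>j}h_l\le\eta,$$

where $\eta=C/M$ for minor $j$, by (4.9), and $\eta=CM$ for major $j$. We apply Lemma 4.1(c) at the following points, which lie in the required intervals by (4.7)–(4.8). In all cases but the first, the term of $F$ with $l=1$ is $o(1)$.

1. We have $F(\lambda\beta_1)\le CV-V/(2(\lambda-1))<0$ if $\lambda$ is close enough to $1$. This completes (i).

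2. For $2\le i<j$, we have $F((1+1/M)\beta_i)\ge V-CM^2-o(1)>0$. Hence $\tilde\beta_i\le(1+1/M)\beta_i$.

3. For $j^*<i\le n-1$, we have $c/\beta_i=o(1)$ and $F((1+4\eta)\beta_i)\ge1-1/4-o(1)>0$. Hence $\tilde\beta_i\le(1+4\eta)\beta_i$.

4. By (4.7), $\beta_{j^*}\le CM^{-6}c$. Therefore $F(2c)\ge1/2-CM^{-5}-o(1)>0$. For a sufficiently large constant $C'$, we also have $F(c/(C'M))\le1-C'M+CM<0$. Hence $c/(C'M)\le\tilde\beta_{j^*}\le2c$. This gives (ii) and completes (iv).

5. If $j=n-2$, then $F(\beta_{n-1}/2)\le1-2c/\beta_{n-1}+CM<0$. Hence $\beta_{n-1}/2\le\tilde\beta_{n-2}\le\beta_{n-1}$.

Cases 2, 3 and 5, combined with the bound for the first step, give (iii). □

### 4.3. An infinite run

It remains to reverse the construction and let its length tend to infinity.

**Theorem 4.1.** *Let Assumption* 2.2 *hold. There are $C_2>0$ and $n_0$, depending only on $\rho$, with the following property. For every $n\ge n_0$, there exist a problem* (1.1)*, a point $x_0$ and errors*

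$$|\varepsilon_k|\le\exp(-C_22^n)$$

*such that the iterates of* (1.2)–(1.4) *with $H_0=I$ converge to a point different from $x^*$.*

*Proof.* Put $n_0=M+3$ and $C_2=M2^{-M-6}\log\lambda$, so that $\lambda^{-T/8}=\exp(-C_22^n)$. For $K\ge1$, perform $K$ rounds from (4.4), using $\Phi_{2K-l}$ in the $l$th backward step.

For small $\xi$, Lemma 4.2 applies to all $K$ rounds, and the final $\beta_1$ is less than $\Omega^{-n}$. The eigenvalues are simple at every step, so the eigenvectors, and hence the states, can be chosen continuously in $\xi$. While the final $\beta_1$ is at most $\Omega^{-n}$, every round starts with $\beta_1\le\Omega^{-n}/\lambda$, so the construction remains valid as $\xi$ increases. The final $\beta_1$ exceeds $\xi$. We can therefore choose $\xi$ so that it equals $\Omega^{-n}$.

By Lemma 4.1(a), the states in reverse order form a run $(x_k^K,B_k^K)$, $0\le k\le2K$, whose errors obey the required bound. The norm of the iterate decreases along this run, and the last point is the vector in (4.4). Hence $\|x_k^K\|\ge1$ for all $k$.

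In the rest of the proof, $O(\cdot)$ is uniform in $K$. By Lemma 4.2 and its proof, both steps of a round starting with the value $\beta_1$ satisfy

$$c=O(\beta_1),\qquad c\tilde N=O(\beta_1^{1-1/T}),\qquad\frac{t}{(1-\Gamma)N'}=O(\beta_1^{1/T}),\qquad\frac1t=O(1).$$

Listed from the last round to the first, these values of $\beta_1$ are at most $\lambda^{-1},\lambda^{-2},\dots$. Each step has length at most $2\sqrt{c\tilde N}$, so the total length of the run is $O(1)$. The vector in (4.4) is bounded, and therefore so are all the $x_k^K$.

By (4.2)–(4.3), a backward step increases the trace of $B$ by

$$c-\gamma+\frac{t\|v\|^2}{(1-\Gamma)N'}=O(\beta_1^{1/T}).$$

Thus $\operatorname{tr}B_0^K=O(1)$. Also $B_0^K\succeq\Omega^{-n}I$, so the initial states lie in a compact set of states.

Choose a subsequence along which $(x_0^K,B_0^K)$ and each error $\varepsilon_k^K$ converge. Iteration (2.3) is continuous wherever $x_k\ne0$ and $t_k>0$, and our uniform bounds preserve these conditions in the limit. We obtain an infinite run with the required errors, with $\|x_k\|\ge1$ for all $k$, and with $\sum_k\|s_k\|<\infty$. Its iterates converge to a nonzero point. The substitution of Section 2 turns it into a run on (1.1) with initial matrix $I$. □

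Theorems 3.1 and 4.1 prove (1.8). We close with the consequence for the strong Wolfe conditions

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k,\qquad|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{4.10}$$

**Corollary 4.1.** *Consider the rule* (1.5) *or* (1.6)*. Let $0<\delta<1/2$ and $\delta<\sigma<1$, and put $\bar\varepsilon=\min\{\sigma,1-2\delta\}$. If $n\ge n_0$ and $C_22^n\ge\log(1/\bar\varepsilon)$, then some run of* (1.2)–(1.4) *on a problem* (1.1)*, with $H_0=I$, satisfies* (4.10) *and $g_k^Td_k\le-\|g_k\|^2$ for all $k$ and converges to a nonstationary point.*

*Proof.* On a quadratic, (1.7) gives $g_{k+1}^Td_k=\varepsilon_kg_k^Td_k$ and $f(x_k)-f(x_{k+1})=-\frac12(1+\varepsilon_k)\alpha_kg_k^Td_k$. The run of Theorem 4.1 has $|\varepsilon_k|\le\bar\varepsilon$, so it satisfies (4.10). Sufficient descent follows from $H_k\succeq I$. □

## 5. Conclusion

The convergence theorem of [8] does not extend to the SS-SR1 formula used with full memory and without skipping or restarting. On strictly convex quadratics in a large number $n$ of variables, the number of correct step size digits needed to guarantee convergence lies between constant multiples of $2^n$ and $n^32^n$.

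This is a worst-case result. The errors in the example are chosen adversarially, its Hessian is extremely ill-conditioned, and we have not tried to make $n_0$ small. The gap $n^3$ remains, and we have not determined the threshold for a bounded condition number or for a method with a skipping test.

## Appendix

### Proof of Lemma 2.1

We omit the index $k$ and put $a=u^THu$. By (2.2), $\gamma a=\Gamma$ and $c/\gamma=(1+t)/\Gamma$. If $\Gamma=1$, then $t=0$, $w=0$ and $D=1$, so (a), (b) and (d) are immediate. In proving these three parts, we assume $\Gamma<1$.

(a) The correction in (1.3) is positive semidefinite and has rank one, which gives the matrix inequalities. Since $w^THw=c-2\gamma+\gamma\Gamma$, formula (2.3) yields

$$D=\frac{c-\gamma}{\gamma(1-\Gamma)}=\frac1\Gamma\Big(1+\frac t{1-\Gamma}\Big).$$

By (2.1), $t\le t/(1-\Gamma)\le\sqrt{t(1+t)}/\rho$. The scalar inequalities follow.

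(b) If $t\le1$, the last formula gives $D\le3\rho^{-2}$, and (a) applies. If $t>1$, then $1-\Gamma\ge\rho/\sqrt2$. Put $b=1/\gamma-a=a(1-\Gamma)/\Gamma$. The correction in (1.3) has norm

$$\frac{\|u/\gamma-Hu\|^2}{b}=\frac{b^2+\|Hu\|^2-a^2}{b}\le\Big(\frac{1-\Gamma}{\Gamma}+\frac{\Gamma}{1-\Gamma}\Big)\|H\|,$$

where we used $a\le\|H\|$ and $\|Hu\|^2\le a\|H\|$. Hence $\|H_{k+1}\|\le\|H\|/(\Gamma(1-\Gamma))\le3\rho^{-2}\|H\|$.

(c) By (2.2) and (2.3),

$$\|x_{k+1}\|_H\le\sqrt N\,\big(1+2\sqrt{1+t}\big)\le3\sqrt{DN}.$$

The claim follows from $H_{k+1}\preceq DH$.

(d) We have $c\|w\|_H^2=(c-\gamma)^2+\gamma^2t$. Moreover,

$$\frac{c-\gamma}{\gamma}\ge t+1-\Gamma\ge t+\rho\sqrt{\frac t{1+t}}\ge\rho\sqrt t.$$

Therefore $c\|w\|_H^2\le(1+\rho^{-2})(c-\gamma)^2\le(2/\rho)^2(c-\gamma)^2$. □
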